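# Policy Iterations with Continuous Policies in Continuous Time and Space — Global Convergence and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For deterministic reinforcement learning (RL) in continuous time and space (CTS), convergence guarantees for policy iteration (PI) rest on hypotheses about the iterates themselves, or on altering the environment by noise or discretization. We propose weak PI (WPI), which needs neither. It evaluates smooth deterministic policies in the original environment and improves them without knowing the drift. For discounted input-affine problems with bounded data, its value functions converge in the mean, on average over the iterations, to the global optimum. This holds for every initialization and every discount factor, and it includes bang-bang problems and binary rewards. The rate is polynomial for Lipschitz state rewards. A variant needs only one observed reward per iteration, and an extension to non-affine dynamics is model-free. We also determine when convergence in the mean can be strengthened. For strictly convex action costs and a Lipschitz optimal value function, continuous policies can be uniformly near-optimal if and only if the optimal greedy policy is itself continuous. On the inverted-pendulum benchmark of Lee and Sutton, no monotonically improving sequence of continuous policies converges to the optimum at every state.

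## 1 Introduction

PI alternates between computing the value function (VF) of a policy and replacing that policy by a greedy one. In a finite Markov decision process (MDP), it improves monotonically and reaches the optimum from any initial policy (Howard, 1960).

Lee and Sutton (2021) developed a counterpart for environments governed by ordinary differential equations. Their differential and integral PI (DPI and IPI) use continuous deterministic policies and need no stabilizing initial policy. IPI also dispenses with the drift dynamics. Three gaps separate their theory from the classical one.

1. Every admissible VF is assumed to be $\mathrm C^1$. The VF of a smooth policy can, however, be fractal when trajectories separate faster than rewards are discounted (Wang et al., 2023).
2. Convergence to the optimum is conditional. One must assume either fixed-point and continuity properties of the PI operator, or locally uniform convergence of the value gradients. Their Remark 5.2 leaves the removal of the latter assumption open; see also Kundu and Kunisch (2020).
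3. Bang-bang control and binary rewards succeed in their simulations but lie outside their theory.

Later work obtains convergence by adding viscosity to the evaluation equation (Tang et al., 2023; Cho and Kim, 2026). The evaluated function is then no longer the return of the policy in the given environment. This leaves a basic question. *Can a PI that evaluates only continuous deterministic policies, and does not know the drift, be guaranteed to find the optimum?*

### 1.1 Main Contributions

We answer the question affirmatively and identify what has to be given up.

1. We propose WPI and prove its global convergence in the mean, with no hypothesis on the iterates or on the optimal VF (Theorem 4.4). With exact evaluation, the exponent of the rate does not depend on the dimension.
2. The theorem covers bang-bang control, binary rewards, and on-policy Monte Carlo evaluation. With action dynamics it also covers non-affine problems, without any model (Corollary 5.1).
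3. We characterize the problems in which continuous policies can converge locally uniformly (Theorem 4.7). In the others, monotone improvement is incompatible with pointwise convergence, whatever the algorithm.

WPI changes the improvement step of DPI and IPI. Proposition 6.1 shows that those two methods cannot converge pointwise in general.

### 1.2 Organizations

We formulate the problem in §2, present the algorithms in §3, and state their properties in §4. Case studies, the pendulum example and conclusions follow in §§5–7. Appendix A discusses related works, and Appendix B contains all the proofs.

### 1.3 Notations and Terminologies

The state space is $\mathcal X=\mathbb R^l$. Gradients of scalar functions are row vectors, and $\|\cdot\|$ is the Euclidean or induced norm. Integrals with no domain are Lebesgue integrals over $\mathcal X$. The standard Gaussian density is $\nu$, and $\|v\|_\nu\doteq\int|v|\nu$. The letter $C$ denotes constants that depend only on the RL problem.

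## 2 Preliminaries

### 2.1 RL Problem in Continuous Time and Space

The dynamics and the reward are
$$\dot X_t=f(X_t,U_t)=f_{\mathsf d}(X_t)+F_{\mathsf c}(X_t)U_t,\qquad R_t=r(X_t,U_t)=\mathfrak r(X_t)-\mathfrak c(U_t).$$

**Assumption.**

- The action space $\mathcal U\subset\mathbb R^m$ is compact and convex.
- $f_{\mathsf d}$ and $F_{\mathsf c}$ are bounded and have bounded Lipschitz derivatives.
- $\mathfrak r$ is bounded and lower semicontinuous.
- $\mathfrak c$ is continuous and convex, and without loss of generality nonnegative.
- The discount factor is $\gamma=e^{-\alpha}\in(0,1)$.

Put
$$M\doteq\frac{\sup|r|}{\alpha},\qquad\lambda\doteq\sup\|\nabla_xf\|,\qquad\theta\doteq\frac{\alpha}{\alpha+4\lambda}.$$
No relation between $\alpha$ and $\lambda$ is imposed. For a measurable action trajectory $U$ and $X_0=x$, define
$$J(x;U)\doteq\int_0^\infty\gamma^tR_t\,dt,\qquad v_*(x)\doteq\sup_UJ(x;U).$$
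By Fatou's lemma, $v_*$ is lower semicontinuous.

A *policy* is a continuous map $\pi:\mathcal X\to\mathcal U$ whose closed loop has unique forward trajectories. We write $f_\pi(x)=f(x,\pi(x))$ and $r_\pi(x)=r(x,\pi(x))$. Its VF $v_\pi$ is the return under $U_t=\pi(X_t)$, so $-M\le v_\pi\le v_*\le M$.

### 2.2 Weak Bellman Equation

For any horizon $\eta>0$, the VF $v_\pi$ is the unique bounded solution of the integral Bellman equation (BE)
$$v(x)=\int_0^\eta\gamma^tR_t\,dt+\gamma^\eta v(X_\eta),\qquad X_0=x,\quad U_t=\pi(X_t).\tag{1}$$

Let $h(x,u,p)\doteq r(x,u)+pf(x,u)$ be the Hamiltonian. The advantage $h(x,u,\nabla v(x))-\alpha v(x)$ need not exist pointwise, but its local averages do. Call $\varphi\in\mathrm C^1$ a *test function* if $\varphi$ and $\nabla\varphi$ are integrable. For bounded Borel $v$, define the *weak advantage*
$$\mathcal A_v(\varphi,u)\doteq\int\Big[\big(r(\cdot,u)-\alpha v\big)\varphi-v\operatorname{div}\big(\varphi f(\cdot,u)\big)\Big].\tag{2}$$

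**Lemma 2.1 (Weak BE).** *If $\pi$ is $\mathrm C^1$ with bounded gradient, then for every test function $\varphi$ and every $u\in\mathcal U$,*
$$\mathcal A_{v_\pi}(\varphi,u)=\int\big(\mathfrak c(\pi)-\mathfrak c(u)\big)\varphi-\int v_\pi\operatorname{div}\big(\varphi F_{\mathsf c}(u-\pi)\big).\tag{3}$$

The right side contains neither $f_{\mathsf d}$, nor $\mathfrak r$, nor a derivative of $v_\pi$.

## 3 Policy Iterations

Fix a number of iterations $N$ and a width $\delta\in(0,\frac12]$. Let $\rho_z$ be the Gaussian density with mean $z$ and covariance $\delta^2I$. Put
$$\Omega\doteq\{z:\|z\|\le1/\delta\},\qquad\beta\doteq\delta^k/\sqrt N,$$
where $k=1$ in §3.1 and $k=2l+3$ in §3.2.

### 3.1 Weak Policy Iteration (WPI)

WPI maintains a score $S_i:\Omega\times\mathcal U\to\mathbb R$ that is strongly concave in the action. The score determines a greedy action and a log-weight at each center $z$:
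$$q_i(z)\doteq\arg\max_{u\in\mathcal U}S_i(z,u),\qquad w_i(z)\doteq S_i(z,q_i(z))+\beta\,\mathfrak c(q_i(z)).\tag{4}$$
The policy blends the greedy actions:
$$\pi_i(x)\doteq\frac{\int_\Omega\rho_z(x)\,e^{w_i(z)}\,q_i(z)\,dz}{\int_\Omega\rho_z(x)\,e^{w_i(z)}\,dz}.\tag{5}$$

> **Algorithm 1: WPI**
>
> **Initialize:** choose any continuous $q_0:\Omega\to\mathcal U$. Set $S_0(z,u)=-\frac12\|u-q_0(z)\|^2$ and obtain $\pi_0$ from (4)–(5).
>
> **For** $i=1,\dots,N$:
>
> 1. **Policy Evaluation:** find the bounded solution $v_i$ of (1) for $\pi=\pi_{i-1}$.
> 2. **Policy Improvement:** compute $a_i(z,u)=\mathcal A_{v_i}(\rho_z,u)$ from (3). Set $S_i=S_{i-1}+\beta a_i$ and obtain $\pi_i$ from (4)–(5).

Policy evaluation is the same as in IPI. The action $q_i(z)$ is greedy for the average of the smoothed value gradients found so far, up to a quadratic term.

Averaging neighboring actions can make a policy worse near some centers. The weights in (5) compensate for this: a center whose advantage has been passed over gains influence over its neighbors.

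### 3.2 Variant with Monte Carlo Evaluation

Let $\omega$ be the Gaussian density with mean $0$ and covariance $\delta^{-2}I$. At iteration $i$, independently draw an initial state $\xi\sim\omega$ and an exponential time $\tau$ of rate $\alpha$. Run $\pi_{i-1}$ from $\xi$, observe the single reward $R_\tau$, and use
$$a_i(z,u)=\int\big(\mathfrak c(\pi_{i-1})-\mathfrak c(u)\big)\rho_z-\frac{R_\tau}{\alpha\,\omega(\xi)}\operatorname{div}\big(\rho_zF_{\mathsf c}(u-\pi_{i-1})\big)(\xi).\tag{6}$$
The other steps are unchanged, and actions are never randomized. We still write $v_i\doteq v_{\pi_{i-1}}$, although this function is no longer computed.

## 4 Fundamental Properties of Policy Iterations

The statements about the iterates apply to both algorithms. Expectations can be dropped for Algorithm 1.

**Lemma 4.1.** *Each $\pi_i$ is a $\mathrm C^\infty$ policy with $\|\nabla\pi_i\|\le C\delta^{-3}$. The function $a_i(z,u)+\mathfrak c(u)$ is affine in $u$. Its slope and $|a_i|$ are at most $C\delta^{-k}$ on $\Omega\times\mathcal U$. Conditionally on the previous iterations, $a_i(z,u)$ has mean $\mathcal A_{v_i}(\rho_z,u)$.*

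### 4.1 Convergence towards $v_*$

The next lemma takes the place of the policy improvement theorem. It says that no action stays advantageous near any location for long.

**Lemma 4.2 (Average Improvement).** *For every $u\in\mathcal U$ and every probability density $\psi\le\delta^{-l}$,*
$$\frac1N\sum_{i=1}^N\int_\Omega a_i(z,u)\,\psi(z)\,dz\le\frac{C\log(1/\delta)}{\delta^k\sqrt N}.$$

To turn this into a bound on values, we follow a Gaussian density along an arbitrary trajectory.

**Lemma 4.3 (Comparison).** *Let $X$ be the trajectory from $x$ under $U$. Let $\dot\Phi_t=\nabla_xf(X_t,U_t)\Phi_t$ with $\Phi_0=I$. For $\sigma>0$, let $\varphi_t$ be the Gaussian density with mean $X_t$ and covariance $\sigma^2\Phi_t\Phi_t^{\mathsf T}$. Then, for every $T>0$ and every Borel $v$ with $|v|\le M$,*
$$J(x;U)-\int v\varphi_0\le\int_0^T\gamma^t\Big[\mathcal A_v(\varphi_t,U_t)+\mathfrak r(X_t)-\int\mathfrak r\varphi_t\Big]dt+C\big(\gamma^T+\sigma e^{3\lambda T}\big).$$

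Define the mean loss
$$\mathcal E_N\doteq\frac1N\sum_{i=1}^N\mathbb E\,\|v_*-v_i\|_\nu.$$

**Theorem 4.4 (Global Convergence).** *The following hold for every initialization $q_0$.*

**a.** *If $\delta\to0$ and $\log(1/\delta)/(\delta^k\sqrt N)\to0$, then $\mathcal E_N\to0$.*

**b.** *If $\mathfrak r$ is Lipschitz, then*
$$\mathcal E_N\le C\Big(\delta^\theta+\frac{\log(1/\delta)}{\delta^k\sqrt N}\Big).$$

The choice $\delta=N^{-1/(2k+2)}$ requires no knowledge of the problem's constants. In case **b** it gives
$$\mathcal E_N=O\big(N^{-\theta/4}\log N\big)\ \text{ for Algorithm 1},\qquad\mathcal E_N=O\big(N^{-\theta/(4l+8)}\log N\big)\ \text{ for §3.2}.$$
Since $0\le v_*-v_i\le2M$, part **a** also holds with $\nu$ replaced by any probability density.

**Corollary 4.5.** *Run Algorithm 1 with $\delta=N^{-1/4}$ for $N=2^4,2^5,\dots,2^j$. Let $\hat\pi_j$ maximize $\int v_\pi\nu$ among the policies evaluated so far. Then $\|v_*-v_{\hat\pi_j}\|_\nu$ decreases to zero. If $\mathfrak r$ is Lipschitz, then $v_{\hat\pi_j}\to v_*$ almost everywhere.*

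### 4.2 Limits of Continuous Policies

In this subsection $\mathfrak r$ is Lipschitz, so $v_*$ and every $v_\pi$ are continuous. We say that *continuous policies are uniformly near-optimal* if $v_{\pi_i}\to v_*$ locally uniformly for some sequence of policies.

By Dini's theorem, this holds whenever a monotonically improving sequence converges pointwise to $v_*$. It is therefore necessary for pointwise convergence of DPI or IPI to $v_*$ from even one initial policy.

**Lemma 4.6.** *Suppose continuous policies are uniformly near-optimal. Then for each $x$ there are a state $y$ and an action trajectory on $[0,1]$ steering $y$ to $x$ with the following property: continuing it by any optimal action trajectory from $x$ gives an optimal one from $y$.*

When $\mathfrak c$ is strictly convex, $u_*(x,p)\doteq\arg\max_uh(x,u,p)$ is single-valued and continuous.

**Theorem 4.7 (Dichotomy).** *Let $\mathfrak c$ be strictly convex and $v_*$ locally Lipschitz; the latter holds, for example, if $\alpha>\lambda$. The following are equivalent.*

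**a.** *Continuous policies are uniformly near-optimal.*

**b.** *The greedy map $x\mapsto u_*(x,\nabla v_*(x))$ agrees almost everywhere with a continuous function.*

*If $u_*(x,\cdot)$ is injective for every $x$, they are also equivalent to:*

**c.** *$v_*$ is $\mathrm C^1$.*

Injectivity holds, for instance, for the usual sigmoidal action costs when $F_{\mathsf c}$ has rank $l$ everywhere. In that case a single kink in $v_*$ prevents every monotone method over continuous policies from converging pointwise to $v_*$.

## 5 Case Studies

### 5.1 Bang-bang Control and Binary Rewards

Theorem 4.4 allows $\mathfrak c=0$. Smooth iterates then approach the optimal value of the bang-bang problem, although the maximizer of the Hamiltonian is discontinuous.

Theorem 4.4a also allows $\mathfrak r$ to be the indicator of any open goal set. Suppose instead that the goal set is closed and its boundary has measure zero. Flows of locally Lipschitz policies preserve null sets, so passing to the interior changes their VFs only on null sets. The iterates are therefore unchanged, almost surely in the case of §3.2. The limit is the optimal VF for the interior, which dominates the VF of every locally Lipschitz policy almost everywhere.

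### 5.2 Non-affine Dynamics without a Model

Now let $f(x,u)$ be continuous and $r(x,u)$ bounded and lower semicontinuous, with no affinity or concavity. Suppose $\mathcal U=g(\mathbb R^n)$ for a continuous $g$, and that $(x,y)\mapsto f(x,g(y))$ is bounded with bounded Lipschitz derivative.

Following the action-dynamics device of Lee and Sutton (2021, Appendix G.1), consider
$$\dot X_t=f(X_t,g(Y_t)),\qquad\dot Y_t=A_t,\quad\|A_t\|\le L,\qquad R_t=r(X_t,g(Y_t)).\tag{7}$$
This problem satisfies our Assumption with $F_{\mathsf c}=[\,0\;\;I\,]^{\mathsf T}$ and $\mathfrak c=0$. Hence the Monte Carlo variant uses no knowledge of $f$ or $r$.

**Corollary 5.1.** *Apply either algorithm to (7), with $\delta$ as in Theorem 4.4a. Let $\mathcal E_{N,L}$ be the mean loss on $\mathbb R^{l+n}$, measured against the optimal VF $v_*(x)$ of the original problem. Then $\lim_{L\to\infty}\lim_{N\to\infty}\mathcal E_{N,L}=0$.*

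## 6 Inverted-Pendulum Example

The benchmark of Lee and Sutton (2021, §6) is
$$\dot x_1=x_2,\qquad\dot x_2=9.8\sin x_1-0.01x_2-u\cos x_1,\qquad|u|\le5,\qquad\gamma=0.1.$$
The strip $|x_2|\le1500$ is forward invariant under all actions. We cut off the unbounded terms smoothly outside it, which changes no value inside it. Theorem 4.4 and §5.1 then cover all four of their simulated cases.

Their Case 1 has
$$\mathfrak r(x)=\cos x_1,\qquad\mathfrak c(u)=\Gamma\int_0^u5\operatorname{artanh}(s/5)\,ds,\qquad\Gamma=10^{-2}.$$

**Proposition 6.1.** *In Case 1, no monotonically improving sequence of policies has VFs converging to $v_*$ at every point of the strip.*

In particular, exact DPI and IPI cannot converge pointwise to $v_*$ on this benchmark from any initial policy.

## 7 Conclusions

WPI reaches the global optimum of deterministic discounted problems using only smooth deterministic policies and no knowledge of the drift. Its convergence is in the mean, and §4.2 shows that locally uniform convergence is impossible in general.

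Our guarantees concern the average or the best iterate, and the integrals in (3), (5) and (6) are assumed to be computed exactly. We do not claim that the rates are sharp. Convergence of the last iterate and the undiscounted case remain open.

## Appendix A. Highlights and Related Works

**Exact PI.** Ehring et al. (2025) study well-posedness and convergence for smooth stabilizing policies. Meng et al. (2024) state a uniform convergence theorem for undiscounted regulation. Proposition 6.1 shows that the discounted analogue of that statement is false.

**PI with viscosity.** Tang et al. (2023) and Cho and Kim (2026) use artificial viscosity and assume a unique Lipschitz maximizer of the Hamiltonian. Gomes et al. (2026) treat viscous equations. When $\alpha>\lambda$, Cho and Kim approximate $v_*$ within $\varepsilon$ in $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations, which is fewer than our bound requires. Their estimate concerns solutions of the modified equation. Theorem 4.4 concerns the actual returns of the policies, and it needs neither of these two assumptions.

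**Online learning.** Running an online learner at each state is due to Even-Dar et al. (2009); see also Agarwal et al. (2021). The score update is dual averaging (Nesterov, 2009), applied to the advantage of Baird (1993). The weights and the potential in Lemma 4.2 adapt the method of specialist experts (Freund et al., 1997; Blum and Mansour, 2007).

Formula (5) resembles reward-weighted regression (Peters and Schaal, 2007) and the density-ratio controllers of Korda et al. (2016). Lemma 4.3 borrows the idea of Gaussian beams (Ralston, 1982). The new step is that, in the weak BE, blending cancels the value-gradient term exactly, however rough the VF is.

**Continuous policies.** The need for discontinuous feedback in stabilization is classical (see Clarke et al., 1997). So is the extra regularity at interior points of optimal trajectories (Cannarsa and Sinestrari, 2004), on which Theorem 4.7 draws. Kunisch and Vásquez-Varas (2024) construct smooth near-optimal feedback by regularizing the optimal VF. WPI finds such feedback without knowing that function.

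## Appendix B. Proofs

### B.1 Proofs in §2

**Proof of Lemma 2.1.** The flow $\Psi_t$ of $f_\pi$ consists of $\mathrm C^1$ diffeomorphisms. First let $\varphi$ have compact support. For bounded Borel $g$,
$$\int(g\circ\Psi_t)\,\varphi=\int g\,(\varphi\circ\Psi_{-t})\det\nabla\Psi_{-t}.$$
The right side is $\mathrm C^1$ in $t$, with derivative $-\int g\operatorname{div}(\varphi f_\pi)$ at $t=0$.

Multiply (1) by $\varphi$, integrate in $x$, and differentiate at $\eta=0$. Using the identity above for $g=r_\pi$ and $g=v_\pi$, we obtain
$$\int\big[(r_\pi-\alpha v_\pi)\varphi-v_\pi\operatorname{div}(\varphi f_\pi)\big]=0.$$
Since $f_\pi$ and $\nabla f_\pi$ are bounded, this extends to all test functions by a cutoff. Subtracting it from (2) gives (3). ∎

### B.2 Proofs in §4.1

**Proof of Lemma 4.1.** Affinity is clear from (3) and (6). By induction, $S_i$ is continuous and $S_i(z,u)+\frac12\|u\|^2$ is concave in $u$. Hence $q_i$ and $w_i$ are well defined and continuous, and $\pi_i$ is smooth with values in $\mathcal U$.

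Differentiating (5) gives
$$\nabla\pi_i(x)=\delta^{-2}\,\frac{\int_\Omega(q_i(z)-\pi_i(x))\,z^{\mathsf T}\rho_z(x)e^{w_i(z)}dz}{\int_\Omega\rho_z(x)e^{w_i(z)}dz}.$$
Thus $\|\nabla\pi_i\|\le\delta^{-3}\operatorname{diam}\mathcal U$, and Lemma 2.1 applies.

Since $\int\|\nabla\rho_z\|\le C/\delta$, formula (2) gives
$$|\mathcal A_{v_i}(\rho_z,u)|\le C/\delta\qquad\text{for all }z\in\mathcal X,\ u\in\mathcal U.\tag{8}$$
It gives the same bound for the slope. This proves the claims for Algorithm 1.

For (6), note that $\mathbb E[R_\tau/\alpha\mid\xi]=v_i(\xi)$, given the previous iterations. So the conditional mean of (6) is (3). For $z\in\Omega$ and $\delta\le\frac12$,
$$\tfrac12\delta^2\|x\|^2\le1+\delta^2\|x-z\|^2\le1+\frac{\|x-z\|^2}{4\delta^2}.$$
It follows that $(\rho_z+\delta\|\nabla\rho_z\|)/\omega\le C\delta^{-2l}$. The divergence in (6) and its slope in $u$ are at most $C\delta^{-3}(\rho_z+\delta\|\nabla\rho_z\|)$. This gives the bounds with $k=2l+3$. ∎

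**Proof of Lemma 4.2.** Let $B=C\delta^{-k}$ be the bound in Lemma 4.1.

*Step 1: cancellation.* Fix $i$, and write $q,w,\pi$ for $q_{i-1},w_{i-1},\pi_{i-1}$. By (5),
$$\int_\Omega e^{w(z)}\rho_z(x)F_{\mathsf c}(x)\big(q(z)-\pi(x)\big)\,dz=0\qquad\text{for every }x.$$
The divergence of this expression therefore also vanishes at every $x$. By Jensen's inequality,
$$\int_\Omega e^{w(z)}\rho_z(x)\big(\mathfrak c(\pi(x))-\mathfrak c(q(z))\big)\,dz\le0.$$
Substitute these two facts into (3) or (6) and use Fubini's theorem. In both cases,
$$\int_\Omega e^{w(z)}a_i(z,q(z))\,dz\le0.\tag{9}$$

*Step 2: growth of the weights.* Fix $z$, suppress it from the notation, and put $d=\|q_i-q\|$. Strong concavity gives $S_{i-1}(q_i)\le S_{i-1}(q)-d^2/2$. Since $a_i+\mathfrak c$ is affine with slope at most $B$,
$$\begin{aligned}w_i&=S_{i-1}(q_i)+\beta(a_i+\mathfrak c)(q_i)\\&\le S_{i-1}(q)+\beta(a_i+\mathfrak c)(q)+\beta Bd-\tfrac12d^2\\&\le w+\beta a_i(q)+\tfrac12\beta^2B^2.\end{aligned}$$
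For $|a|\le B$, convexity gives $e^{\beta a}\le\cosh(\beta B)+(a/B)\sinh(\beta B)$. Using (9) and $\cosh s\le e^{s^2/2}$, we get
$$\int_\Omega e^{w_i}\le e^{\beta^2B^2}\int_\Omega e^{w_{i-1}}.$$
Now $N\beta^2B^2\le C$ and $w_0\le\max\mathfrak c$. Therefore $\int_\Omega e^{w_N}\le C\delta^{-l}$.

*Step 3: conclusion.* Since $\mathfrak c\ge0$,
$$\beta\sum_{i=1}^Na_i(z,u)=S_N(z,u)-S_0(z,u)\le w_N(z)+\tfrac12(\operatorname{diam}\mathcal U)^2.$$
Apply Jensen's inequality to $w_N\mathbf 1_\Omega$ under the density $\psi$:
$$\int_\Omega w_N\psi\le\log\Big(1+\delta^{-l}\int_\Omega e^{w_N}\Big)\le C\log(1/\delta).$$
Dividing by $\beta N=\delta^k\sqrt N$ completes the proof. ∎

**Proof of Lemma 4.3.** We have $\|\Phi_t\|,\|\Phi_t^{-1}\|\le e^{\lambda t}$. The function $\varphi_t$ is the density of $Y_t=X_t+\sigma\Phi_t\zeta$, where $\zeta$ is standard Gaussian. The process $Y_t$ follows the affine field
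$$\ell_t(y)\doteq f(X_t,U_t)+\nabla_xf(X_t,U_t)(y-X_t).$$
Hence $t\mapsto\varphi_t$ is Lipschitz from $[0,T]$ into $L^1$, and $\partial_t\varphi_t=-\operatorname{div}(\varphi_t\ell_t)$ for almost every $t$.

Put $m(t)=\int v\varphi_t$ and $e_t=f(\cdot,U_t)-\ell_t$. By (2),
$$\mathcal A_v(\varphi_t,U_t)=\int r(\cdot,U_t)\varphi_t-\alpha m(t)+\dot m(t)-\int v\operatorname{div}(\varphi_te_t).\tag{10}$$
Since $\nabla_xf$ is Lipschitz,
$$\|e_t(y)\|\le C\|y-X_t\|^2,\qquad|\operatorname{div}e_t(y)|\le C\|y-X_t\|.$$
Also $\|Y_t-X_t\|\le\sigma e^{\lambda t}\|\zeta\|$ and $\|\nabla\log\varphi_t(Y_t)\|\le\sigma^{-1}e^{\lambda t}\|\zeta\|$. Consequently
$$\int|\operatorname{div}(\varphi_te_t)|\le C\sigma e^{3\lambda t}.$$

Multiply (10) by $\gamma^t$ and integrate over $[0,T]$. The terms in $m$ sum to $\gamma^Tm(T)-m(0)$. Both $\gamma^Tm(T)$ and the part of $J(x;U)$ after time $T$ are at most $M\gamma^T$ in absolute value. Rearranging gives the claim. ∎

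**Proof of Theorem 4.4.** Since $\mathcal E_N\le2M$, we may assume that $\delta$ is small. Set
$$\varepsilon=\delta^\theta,\qquad T=\frac{\log(1/\delta)}{\alpha+4\lambda},\qquad\sigma=\sqrt2\,\delta e^{\lambda T}.$$
Then $\gamma^T=\varepsilon$ and $\sigma e^{3\lambda T}=\sqrt2\,\varepsilon$. Fix $x$ with $\|x\|\le1/(2\delta)$ and any action trajectory $U$, and take $\varphi_t$ from Lemma 4.3.

For $t\le T$, the covariance of $\varphi_t$ lies between $2\delta^2I$ and $2\varepsilon^2I$. Hence
$$\varphi_t=\int\rho_z\,\psi_t(z)\,dz,$$
where $\psi_t$ is the Gaussian density with mean $X_t$ and covariance $\sigma^2\Phi_t\Phi_t^{\mathsf T}-\delta^2I$. This covariance lies between $\delta^2I$ and $2\varepsilon^2I$. In particular, $\psi_t\le\delta^{-l}$.

For small $\delta$ we have $\|X_t\|\le\|x\|+T\sup\|f\|\le1/\delta-1$. Markov's inequality for the moment of order $1+1/\theta$ then gives
$$\int_{\mathcal X\setminus\Omega}\psi_t\le C\varepsilon^{1+1/\theta}=C\varepsilon\delta.$$

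By Fubini's theorem, $\mathcal A_{v_i}(\varphi_t,U_t)=\int\mathcal A_{v_i}(\rho_z,U_t)\psi_t(z)\,dz$. Outside $\Omega$ we use (8). Inside $\Omega$ we use Lemmas 4.1 and 4.2, noting that $\psi_t$ and $U_t$ are not random. This yields
$$\frac1N\sum_{i=1}^N\mathbb E\,\mathcal A_{v_i}(\varphi_t,U_t)\le C\Delta,\qquad\Delta\doteq\varepsilon+\frac{\log(1/\delta)}{\delta^k\sqrt N}.$$

Let $\bar v=\frac1N\sum_i\mathbb Ev_i$, and let $G_\sigma$ be the centered Gaussian density with covariance $\sigma^2I$. Applying Lemma 4.3 to each $v_i$ and averaging gives
$$J(x;U)\le(\bar v*G_\sigma)(x)+C\Delta+\int_0^T\gamma^t\Big(\mathfrak r(X_t)-\int\mathfrak r\varphi_t\Big)dt.\tag{11}$$
Moreover, $v_i\le v_*$ and $\int|\nu*G_\sigma-\nu|\le C\sigma\le C\varepsilon$. Therefore
$$\mathcal E_N=\int(v_*-\bar v)\,\nu\le\int(v_*-\bar v*G_\sigma)\,\nu+C\varepsilon.\tag{12}$$

**a.** Fix $x$ and $U$. For each $t$, the density $\varphi_t$ concentrates at $X_t$ as $\delta\to0$. Lower semicontinuity gives $\liminf\int\mathfrak r\varphi_t\ge\mathfrak r(X_t)$. By Fatou's lemma, the last term of (11) has upper limit at most zero.

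Since $\Delta\to0$ and $U$ is arbitrary, $\liminf(\bar v*G_\sigma)(x)\ge v_*(x)$ for every $x$. A second application of Fatou's lemma, in (12), proves the claim.

**b.** If $\mathfrak r$ is Lipschitz, the last term of (11) is at most $C\varepsilon$. Taking the supremum over $U$ gives $v_*-\bar v*G_\sigma\le C\Delta$ on the ball $\|x\|\le1/(2\delta)$. The complement of this ball has $\nu$-mass at most $C\delta\le C\varepsilon$. Now apply (12). ∎

**Proof of Corollary 4.5.** Since $v_\pi\le v_*$, maximizing $\int v_\pi\nu$ minimizes $\|v_*-v_\pi\|_\nu$. So $\|v_*-v_{\hat\pi_j}\|_\nu$ is nonincreasing and at most $\mathcal E_{2^j}$. For Lipschitz $\mathfrak r$ these bounds are summable. Hence $\sum_j(v_*-v_{\hat\pi_j})$ is finite almost everywhere. ∎

### B.3 Proofs in §4.2

We use a standard compactness property of input-affine systems with convex action cost. If $x_i\to x$, then any action trajectories $U^i$ have a subsequence converging weak-* to an action trajectory $U$. Along it, the states converge locally uniformly, and returns over finite or infinite horizons are upper semicontinuous. In particular, optimal action trajectories exist, and limits of optimal ones are optimal.

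**Proof of Lemma 4.6.** Let $v_{\pi_i}\to v_*$ locally uniformly. By Peano's theorem, the bounded continuous field $f_{\pi_i}$ has a solution that reaches $x$ at time $1$. It starts from some $y_i$ with $\|y_i-x\|\le\sup\|f\|$. By forward uniqueness, this is the trajectory of $\pi_i$ from $y_i$. Hence, along it,
$$v_{\pi_i}(y_i)\le\int_0^1\gamma^tR_t\,dt+\gamma v_*(x).$$

Pass to a subsequence along which $y_i\to y$ and the actions converge weak-*. The left side tends to $v_*(y)$. The limiting trajectory steers $y$ to $x$ and satisfies
$$v_*(y)\le\int_0^1\gamma^tR_t\,dt+\gamma v_*(x).$$
The right side is the return of this trajectory followed by any optimal one from $x$. ∎

**Proof of Theorem 4.7.** An optimal action trajectory maximizes $\int_0^2\gamma^tR_t\,dt+\gamma^2v_*(X_2)$ with a free endpoint. The maximum principle for Lipschitz data (Clarke, 2013, Chapter 22) provides an absolutely continuous costate $p$ such that, almost everywhere on $[0,2]$,
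$$U_t=u_*(X_t,p(t)),\qquad\|\dot p\|\le C(1+\|p\|).$$
Here $\|p(2)\|$ is bounded by a local Lipschitz constant of $v_*$. Thus optimal action trajectories have continuous representatives on $[0,2]$. These are equicontinuous when the initial states range over a bounded set.

Let $v_*$ be differentiable at $x$. Differentiating the dynamic programming relation at time zero gives $\alpha v_*(x)\ge h(x,u,\nabla v_*(x))$ for all $u$. Equality holds for the initial value $U_0$ of any optimal action trajectory. Hence
$$U_0=u_*(x,\nabla v_*(x)),\qquad\alpha v_*(x)=h(x,U_0,\nabla v_*(x)).\tag{13}$$

**a ⇒ b.** Fix any $x$. Each concatenation in Lemma 4.6 is optimal, so it is continuous at time $1$. These concatenations share their first segment. Therefore all optimal action trajectories from $x$ have the same initial value, which we call $\pi_*(x)$.

Let $x_i\to x$, and choose optimal action trajectories from the $x_i$. Every subsequence has a further subsequence converging to an optimal one from $x$, uniformly on $[0,2]$ by equicontinuity. Hence $\pi_*(x_i)\to\pi_*(x)$. By (13) and Rademacher's theorem, $\pi_*$ is the greedy map almost everywhere.

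**b ⇒ a.** Let $\pi_*$ be the continuous function in **b**. Its mollifications $\pi_i$ are smooth policies converging to it locally uniformly. Fix a ball $K$ and $T>0$. By (13), there are $\epsilon_i\to0$ such that
$$h(x,\pi_i(x),\nabla v_*(x))\ge\alpha v_*(x)-\epsilon_i$$
almost everywhere on a ball containing all states reachable from $K$ within time $T$.

The flow of $f_{\pi_i}$ preserves null sets. So this inequality can be integrated along the trajectory from almost every $x\in K$, which gives
$$v_*(x)-v_{\pi_i}(x)\le\epsilon_i/\alpha+2M\gamma^T.$$
By continuity this holds on all of $K$. Let $i\to\infty$ and then $T\to\infty$.

**b ⇔ c.** Clearly **c** implies **b**. Assume **b** and injectivity. Let $x_i\to x$ within the full-measure set on which the greedy map equals $\pi_*$. The gradients $\nabla v_*(x_i)$ are bounded, and each of their limit points solves $u_*(x,p)=\pi_*(x)$. This equation has at most one solution. Hence $\nabla v_*$ has a continuous version, and $v_*$ is $\mathrm C^1$. ∎

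### B.4 Proofs in §§5 and 6

**Proof of Corollary 5.1.** The optimal VF $v_*^L(x,y)$ of (7) increases with $L$ and is at most $v_*(x)$.

Given an action trajectory $U$, approximate it by step functions with values in $\mathcal U$. Lift their values through $g$ and join them by steep ramps. This gives Lipschitz paths $Y^i$, starting at $y$, with $g(Y^i)\to U$ almost everywhere. The states converge locally uniformly, so Fatou's lemma gives $\lim_Lv_*^L(x,y)\ge J(x;U)$.

Thus $v_*^L\uparrow v_*$. By Theorem 4.4a, $\lim_N\mathcal E_{N,L}=\|v_*-v_*^L\|_\nu$, which tends to zero by bounded convergence. ∎

**Proof of Proposition 6.1.** Let $b=(\pi,0)$ be the hanging position; in this proof $\pi$ denotes the number.

*Step 1: resting at $b$ is not optimal.* Let $P(s)=s^2+0.01s+9.8$. Take a smooth $y$ with compact support in $(0,\infty)$. For small $\epsilon$, the path $x_1=\pi+\epsilon y$ is generated by an admissible action $\epsilon P(d/dt)y+O(\epsilon^3)$. Its return exceeds that of resting by
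$$\frac{\epsilon^2}2\int_0^\infty\gamma^t\Big(y^2-\Gamma\big(P(d/dt)y\big)^2\Big)dt+o(\epsilon^2).$$
Choose $y(t)=e^{\alpha t/2}\chi(t/L)\cos3t$, where $\chi$ is a nonzero smooth bump supported in $(0,1)$. As $L\to\infty$, the integral equals
$$\frac L2\Big(1-\Gamma\,\big|P(\tfrac\alpha2+3\mathrm i)\big|^2\Big)\int_0^1\chi^2+O(1).$$
Here $\alpha=\ln10$, so $|P(\frac\alpha2+3\mathrm i)|^2<53<1/\Gamma$. The integral is therefore positive for large $L$.

*Step 2: two optimal trajectories with a common past.* Let $U^+$ be optimal from $b$. By Step 1, there is $T$ such that $U^+$ is not almost everywhere zero on $[0,T]$. By reflection symmetry about $b$, the action trajectory $-U^+$ is also optimal.

Suppose the proposition is false. The states that can reach $b$ in unit time lie in a compact subset of the strip. On that set the convergence is uniform by Dini's theorem, which is all that the proof of Lemma 4.6 uses. Hence there is one action trajectory on $[-1,0]$, arriving at $b$, whose continuations by $U^+$ and by $-U^+$ are both optimal.

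*Step 3: the maximum principle.* Each continuation maximizes $\int_{-1}^T\gamma^tR_t\,dt+\gamma^Tv_*(X_T)$ with fixed end states and free final time. Pontryagin's principle gives it a nonzero multiplier $(p_0,p)$ with $p_0\in\{0,1\}$. The action maximizes $pf+p_0\gamma^tr$, and
$$\dot p=-p\nabla_xf-p_0\gamma^t\nabla\mathfrak r,\qquad\text{in particular}\quad\dot p_2=-p_1+0.01p_2.\tag{14}$$

If $p_0=1$, then
$$U_t=-5\tanh\big(\gamma^{-t}p_2\cos x_1/(5\Gamma)\big),\tag{15}$$
so $|U_t|<5$.

If $p_0=0$, then $p$ never vanishes, and the free final time gives $\max_up(t)f(X_t,u)\equiv0$. At $b$ this reads $p_2(0)=0$. By (14), this zero is simple. So near time $0$ the action equals $\pm5$ and reverses its sign at time $0$.

*Step 4: contradiction.* The two continuations share their past, so Step 3 shows that they have the same $p_0$.

If $p_0=0$, both take the same nonzero action just after time $0$. This is impossible, since their actions are opposite.

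If $p_0=1$, then (15) determines $p_2$ just before time $0$ from the common past, and (14) determines $p_1$. The two costates therefore agree at time $0$. The state–costate equations with (15) are smooth, so their solutions coincide. Hence $U^+=-U^+$ on $[0,T]$, contradicting the choice of $T$. ∎
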